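\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\def\H{{\mathcal{H}}}
\def\N{{\mathcal{N}}}
\def\X{{\mathcal{X}}}
\def\S{{\mathcal{S}}}
\def\T{{\mathcal{T}}}
\def\V{{\mathcal{V}}}
\def\pr{{\mathrm{pr}}}
\def\dd{{\,\mathrm{d}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{A short proof of the convergence rate of smoothing splines
under space-filling basis selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smoothing splines that are fitted to $n$ observations using $q$ basis
functions placed near a low-discrepancy design. Meng, Zhang, Zhang, Zhong and Ma
showed that such an estimator has squared error
$O_p(n^{-1}\lambda^{-1/r}+\lambda^p)$, where $\lambda$ is the smoothing parameter,
$r$ describes the penalty and $p$ describes the true function. In this article, we
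give a short proof of their theorem. The estimator is compared once with an
interpolant of the true function. No theory for the full sample estimator is used,
and the only probabilistic estimates are a binomial tail bound and one variance
calculation. The proof also needs fewer assumptions. The moment condition on the
eigenfunctions is removed. The total variation condition, which no infinite
orthonormal sequence can satisfy, is replaced by a consequence of it that holds for
univariate splines and for thin-plate splines of order at least the dimension.
\end{abstract}

\section{Introduction}

Suppose we observe $y_i=\eta_0(x_i)+\epsilon_i$ $(i=1,\ldots,n)$. The predictors
$x_i$ are independent and uniform on $[0,1]^d$, with $d$ fixed. The errors
$\epsilon_i$ are independent of each other and of the predictors, with mean zero and
variance $\sigma^2$. A smoothing spline estimates $\eta_0$ by minimizing
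\begin{equation}\label{pls}
\frac1n\sum_{i=1}^n\{y_i-\eta(x_i)\}^2+\lambda J(\eta),
\end{equation}
where $J$ is a quadratic measure of roughness \citep{wahba,gu}.

Exact minimization generally costs $O(n^3)$ operations, and keeping only $q$ of the
basis functions lowers the cost to $O(nq^2)$. \citet{gukim} and \citet{ma15} chose
these functions at random, and retained the optimal rate with $q$ slightly larger than
$n^{2/(pr+1)}$. \citet{meng20} chose them near a space-filling design. Their main
result, Theorem 2 of that paper, allows $q$ to be slightly larger than $n^{1/(pr+1)}$.
\citet{meng22} later treated non-uniform predictors by means of Hilbert curves.

The customary proof for such estimators makes three comparisons
\citep[Chapter 9]{gu}. The full sample estimator is compared with $\eta_0$ through a
linear approximation. It is then compared with its projection on the reduced space,
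and that projection is compared with the restricted estimator. Empirical quadratic
forms are controlled along the way by double series in the eigenfunctions and a
fourth-moment condition. The lemmas of \citet{meng20} supply the quadrature bound that
this scheme needs at the selected points.\footnote{Their proofs are in a separate
supplement. Our comparison is with the lemmas stated in their article and with the
scheme in \citet{gu}.} A second route is the analysis of Nystr\"om regression by
\citet{rudi}, which covers general subsampling schemes. It uses operator inequalities,
operator concentration and Bernstein-type moment bounds on the errors.

In this paper, we prove the theorem of \citet{meng20} with a single comparison. We cut
the cube into small cells and require each cell to hold roughly its share of the
sample. This one event makes the selected points space-filling. It also makes the
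empirical and population penalized norms equivalent, as one sees by picking from each
cell the observations at which $f^2$ is smallest and largest. The rate then follows
because the estimator does at least as well in (\ref{pls}) as an interpolant of
$\eta_0$.

Most of the ingredients have a history. Applying the Koksma--Hlawka inequality at the
selected points is the idea of \citet{meng20}. That functions orthogonal to the reduced
space vanish at those points, and are therefore small, is the key step of
\citet{gukim}. Discrete and continuous spline norms were compared by \citet{cox} and
\citet{utreras}. Our bound for the interpolant is the Aubin--Nitsche duality argument,
in the form used for kernels by \citet{schaback} and \citet{sloan}, and our last step
is the basic inequality of least squares theory \citep{geer}. What we add is the short
route through these ideas and the weaker hypotheses that it permits.

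\section{Smoothing splines on a selected basis}

Let $\H=\N_J\oplus\H_J$ be a reproducing kernel Hilbert space of functions on
$[0,1]^d$. Here $\N_J$ is the finite-dimensional null space of $J$, and $\H_J$ has
inner product $J(\cdot,\cdot)$ and reproducing kernel $R_J$. Given points
$x_1^*,\ldots,x_q^*$, the restricted estimator $\hat\eta_E$ minimizes (\ref{pls}) over
\[
\H_E=\N_J\oplus\mathrm{span}\{R_J(x_j^*,\cdot):j=1,\ldots,q\}.
\]
Write $V(f,g)=\int_{[0,1]^d}fg\dd x$ and $V(f)=V(f,f)$. For a finite list of points
$\T$, let $V_\T(f)$ be the average of $f^2$ over $\T$, counting repetitions. With
$\X_n=\{x_i\}_{i=1}^n$, we put
\[
\|f\|^2=V(f)+\lambda J(f),\qquad \|f\|_n^2=V_{\X_n}(f)+\lambda J(f).
\]

\section{Space-filling selection}

\subsection{Star discrepancy and total variation}

The star discrepancy of a random point $t$ in $[0,1]^d$ is
\[
D^*(t)=\sup_{a\in[0,1]^d}\Big|\pr\{t\in[0,a)\}-\prod_{l=1}^da_l\Big|,
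\qquad [0,a)=\prod_{l=1}^d[0,a_l).
\]
Drawing $t$ uniformly from a finite list $\T$ gives the usual star discrepancy
$D^*(\T)$.

We write $\V(g)$ for the Hardy--Krause variation of $g$. It is the sum, over nonempty
$u\subseteq\{1,\ldots,d\}$, of the Vitali variations of $g$ with the coordinates
outside $u$ fixed at one. Each of these is a supremum, over grids, of a finite sum of
absolute mixed differences of $g$. Hence $\V$ is a semi-norm, and
$\V(g)\le\liminf_K\V(g_K)$ whenever $g_K\to g$ pointwise.

\subsection{The algorithm}

The method of \citet{meng20} has three steps.
\begin{itemize}
\item \textit{Step} 1. Fix a design $\S_q=\{s_j\}_{j=1}^q$ in $[0,1]^d$.
\item \textit{Step} 2. Let $x_j^*$ be a point of $\X_n$ closest to $s_j$ in Euclidean
distance, and put $\X_q^*=\{x_j^*\}_{j=1}^q$.
\item \textit{Step} 3. Compute $\hat\eta_E$ from these points.
\end{itemize}
An observation may be selected more than once. We keep the repetitions in $\X_q^*$;
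they do not change $\H_E$.

\section{Convergence rates of the restricted estimator}

\citet{meng20} work under the following conditions.

\medskip
Condition 1. The form $V$ is completely continuous relative to $J$.

Condition 2. There are $\beta>0$ and $r>1$ such that $\rho_\nu>\beta\nu^r$ for all
large $\nu$.

Condition 3. The variances of $\phi_\nu(x_1)\phi_\mu(x_1)$ have a common bound $C_1$.

Condition 4. The variations $\V(\phi_\nu\phi_\mu)$ have a common bound $C_2$.
\medskip

Here $(\rho_\nu,\phi_\nu)$ is the eigensystem provided by Condition 1, which we use in
its standard form \citep[Section 9.1]{gu}. Thus $V(\phi_\nu,\phi_\mu)=\delta_{\nu\mu}$
and $J(\phi_\nu,\phi_\mu)=\rho_\nu\delta_{\nu\mu}$, and every $f\in\H$ equals
$\sum_\nu f_\nu\phi_\nu$ with $f_\nu=V(f,\phi_\nu)$. The series converges in $\H$ and
hence pointwise, and $\|f\|^2=\sum_\nu(1+\lambda\rho_\nu)f_\nu^2$. If the bound in
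Condition 2 holds for $\nu>\nu_0$, then, for a constant $C_0$,
\begin{equation}\label{trace}
\sum_\nu\frac1{1+\lambda\rho_\nu}
\le\nu_0+\int_0^\infty\frac{\mathrm{d}t}{1+\lambda\beta t^r}
\le C_0\lambda^{-1/r}\qquad(0<\lambda\le1).
\end{equation}
We never use Condition 3, and we use Condition 4 only through the following
inequality.

\medskip
Condition $4'$. There is a constant $C_3$ such that
$\V(f^2)\le C_3\lambda^{-1/r}\|f\|^2$ for all $f\in\H$ and $0<\lambda\le1$.
\medskip

We state the results here and prove them in the Supplementary Material, which follows
Section 5.

\begin{lem}\label{lem-var}
Conditions 1, 2 and 4 imply Condition $4'$.
\end{lem}

Let $k=\lfloor\{n/(16\log n)\}^{1/d}\rfloor$, with $n$ large enough that $k\ge1$.
Divide $[0,1)^d$ into $k^d$ half-open cubes of side $1/k$, called cells, and put
$\bar n=n/k^d$. Let $\Omega_n$ be the event that all the $x_i$ lie in $[0,1)^d$ and
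every cell contains between $\bar n/2$ and $2\bar n$ of them. Set
\[
\Delta_n=2D^*(\S_q)+d^{3/2}/k.
\]

\begin{lem}\label{lem-cell}
We have $\pr(\Omega_n)\ge1-2/n$, and $D^*(\X_q^*)\le\Delta_n$ on $\Omega_n$. Any list
$\T$ made of one point from each cell has $D^*(\T)\le d/k\le\Delta_n$.
\end{lem}

Lemma \ref{lem-cell} puts the selected points and all lists with one point per cell on
the same footing. To both we apply a classical inequality; see
\citet[Chapter 2, Theorem 5.5]{kuipers}.

\begin{thm}[Koksma--Hlawka inequality]\label{kh}
If $\V(g)<\infty$ and $\T=\{t_j\}_{j=1}^K$ lies in $[0,1)^d$, then
$|\int_{[0,1]^d}g\dd x-K^{-1}\sum_jg(t_j)|\le D^*(\T)\V(g)$.
\end{thm}

\begin{lem}\label{lem-norm}
Assume Condition $4'$, $\lambda\le1$ and $C_3\Delta_n\lambda^{-1/r}\le1/2$. On
$\Omega_n$, every $f\in\H$ satisfies
\begin{itemize}
\item[(a)] $\|f\|^2\le2\lambda J(f)$, provided that $f$ vanishes on $\X_q^*$;
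\item[(b)] $\|f\|^2/4\le\|f\|_n^2\le3\|f\|^2$.
\end{itemize}
\end{lem}

Lemma \ref{lem-norm} holds for all $f$ at once, so it may be applied to functions that
depend on the data. It leads directly to the main result.

\begin{thm}\label{main}
Suppose that $\eta_0\in\H$ and $M^2=\sum_\nu\rho_\nu^pV(\eta_0,\phi_\nu)^2<\infty$ for
some $p\in[1,2]$. Assume Conditions 1 and 2, and either Condition 4 or Condition $4'$.
If $n\to\infty$, $\lambda\to0$ and
\begin{equation}\label{growth}
\big[D^*(\S_q)+\{(\log n)/n\}^{1/d}\big]\lambda^{-1/r}\to0,
\end{equation}
then
\[
(V+\lambda J)(\hat\eta_E-\eta_0)=O_p(n^{-1}\lambda^{-1/r}+\lambda^p).
\]
For $\lambda\asymp n^{-r/(pr+1)}$, the right side is $O_p\{n^{-pr/(pr+1)}\}$.
\end{thm}

Theorem \ref{main} contains the theorem of \citet{meng20}. They assume
$D^*(\S_q)=O\{q^{-(1-\delta)}\}$, $q=O(n^{1/d})$ and
$q^{1-\delta}\lambda^{1/r}\to\infty$, for a small fixed $\delta>0$. These assumptions
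give $\lambda^{-1/r}=o(q^{1-\delta})$, which handles the first term of (\ref{growth}).
They therefore also give $\lambda^{-1/r}=o\{n^{(1-\delta)/d}\}$, which handles the
second.

The usual theory for the full sample estimator assumes $n\lambda^{2/r}\to\infty$. When
$d=1$, this does not follow from the assumptions just listed, and our proof does not
need it. At the optimal $\lambda$, both (\ref{growth}) and the original assumptions
require $d<pr+1$. In that range, a design with $D^*(\S_q)=O\{(\log q)^d/q\}$ satisfies
(\ref{growth}) with $q\asymp n^{(1+\delta)/(pr+1)}$, for any $\delta>0$.

\section{Examples and scope of the conditions}

There is a reason to prove the theorem under Condition $4'$, and not just under
Condition 4.

\begin{prop}\label{prop-finite}
No infinite sequence that is orthonormal with respect to $V$ satisfies Condition 4.
\end{prop}

This is a relative of the classical fact that an orthonormal sequence on $[0,1]$ has
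unbounded variations; see \citet{shiba}, who extends a result of Rudin. Read literally,
Condition 4 thus restricts the original theorem to finite-dimensional $\H$. Our proof
of Theorem \ref{main} makes no use of this observation, and Condition $4'$ holds for
standard splines.

\begin{prop}\label{prop-sobolev}
Let $\H$ be the Sobolev space $W_2^m([0,1]^d)$ of integer order $m\ge d$, with
$J(f)=\sum_{|\alpha|=m}(m!/\alpha!)\int_{[0,1]^d}(\partial^\alpha f)^2\dd x$. Then
Condition $4'$ holds with $r=2m/d$.
\end{prop}

Conditions 1 and 2 are known to hold for these spaces with the same $r$
\citep{utreras,gu}. Theorem \ref{main} therefore applies to univariate cubic splines,
with $r=4$, and to second-order thin-plate splines on the square, with $r=2$.

Cubic tensor-product splines with $r$ near $4$, which \citet{meng20} mention after
their theorem, satisfy neither Condition 4 nor Condition $4'$. To see the latter, take
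$f(t_1,t_2)=\cos(2\pi lt_1)+\cos(2\pi lt_2)$ and $\lambda=l^{-4}$, for integers
$l\to\infty$. Then $\|f\|^2=O(1)$ while
$\V(f^2)\ge\int|\partial_1\partial_2(f^2)|=32l^2$, so Condition $4'$ fails for every
$r>2$. We make no claim about that case.

\appendix
\section*{Supplementary Material}

Sections S1--S4 form the whole proof of Theorem \ref{main}. Section S5 concerns only
the examples.

\subsection*{S1. Proof of Lemma \ref{lem-var}}

Expand the square of a partial sum of $\sum_\nu f_\nu\phi_\nu$, apply Condition 4 to
each term, and pass to the pointwise limit. Together with the Cauchy--Schwarz
inequality and (\ref{trace}), this gives
\[
\V(f^2)\le C_2\Big(\sum_\nu|f_\nu|\Big)^2
\le C_2\|f\|^2\sum_\nu\frac1{1+\lambda\rho_\nu}
\le C_0C_2\lambda^{-1/r}\|f\|^2. \tag*{$\square$}
\]

\subsection*{S2. Proof of Lemma \ref{lem-cell}}

Each cell count $B$ is binomial with mean $\bar n\ge16\log n$. Chernoff's bounds state
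that $\pr(B\le\bar n/2)\le e^{-\bar n/8}$ and $\pr(B\ge2\bar n)\le e^{-\bar n/3}$
\citep[Theorems 4.4 and 4.5]{mitz}. Both are at most $n^{-2}$ and there are at most $n$
cells, so $\pr(\Omega_n)\ge1-2/n$.

The other claims concern a fixed sample. We first show that, for random points $t,s$ in
$[0,1]^d$ whose coordinates always differ by at most $\varepsilon$,
\begin{equation}\label{move}
D^*(t)\le2D^*(s)+d\varepsilon.
\end{equation}
With $a_l^-=\max(a_l-\varepsilon,0)$ and $a_l^+=\min(a_l+\varepsilon,1)$, we have
\[
\pr\{s\in[0,a^-)\}\le\pr\{t\in[0,a)\}\le\pr\{s\in[0,a^+)\}+\pr\{s\notin[0,1)^d\}.
\]
The last term is at most $D^*(s)$, and the volumes of $[0,a^\pm)$ are within
$d\varepsilon$ of the volume of $[0,a)$. This proves (\ref{move}).

On $\Omega_n$ no cell is empty, so each $x_j^*$ is within distance $d^{1/2}/k$ of $s_j$.
Taking $(t,s)=(x_j^*,s_j)$ in (\ref{move}), with $j$ uniform on $\{1,\ldots,q\}$, gives
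$D^*(\X_q^*)\le\Delta_n$. Taking $s$ uniform on $[0,1)^d$, and $t$ the point of $\T$ in
the cell of $s$, gives $D^*(\T)\le d/k$. \hfill$\square$

\subsection*{S3. Proof of Lemma \ref{lem-norm}}

For any list $\T$ in $[0,1)^d$ with $D^*(\T)\le\Delta_n$, Theorem \ref{kh} and
Condition $4'$ give $|V_\T(f)-V(f)|\le\|f\|^2/2$, that is,
\begin{equation}\label{quad}
\tfrac12\|f\|^2\le V_\T(f)+\lambda J(f)\le\tfrac32\|f\|^2.
\end{equation}
By Lemma \ref{lem-cell} we may take $\T=\X_q^*$, which proves (a).

For (b), form $\T^-$ by picking from each cell an observation at which $f^2$ is
smallest, and $\T^+$ by picking one at which it is largest. The bounds on the cell
counts give
\[
\tfrac12V_{\T^-}(f)\le V_{\X_n}(f)\le2V_{\T^+}(f).
\]
By Lemma \ref{lem-cell}, (\ref{quad}) applies to both lists. Hence
\[
\tfrac14\|f\|^2\le\tfrac12\{V_{\T^-}(f)+\lambda J(f)\}\le\|f\|_n^2
\le2\{V_{\T^+}(f)+\lambda J(f)\}\le3\|f\|^2. \tag*{$\square$}
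\]

\subsection*{S4. Proof of Theorem \ref{main}}

By Lemma \ref{lem-var} and (\ref{growth}), the hypotheses of Lemma \ref{lem-norm} hold
for large $n$. Up to a term that does not depend on $f$, the criterion (\ref{pls}) at
$\eta=\eta_0+f$ equals
\[
\|f\|_n^2-2L(f),\qquad
L(f)=\frac1n\sum_{i=1}^n\epsilon_if(x_i)-\lambda J(\eta_0,f).
\]

\textit{Step} 1. We bound $L$. Let $w_\nu=n^{-1}\sum_i\epsilon_i\phi_\nu(x_i)$ and
$Z^2=\sum_\nu w_\nu^2/(1+\lambda\rho_\nu)$. Since $E(w_\nu^2)=\sigma^2/n$, (\ref{trace})
gives $E(Z^2)\le C_0\sigma^2n^{-1}\lambda^{-1/r}$. The first term of $L(f)$ is
$\sum_\nu w_\nu f_\nu$, which is at most $Z\|f\|$ in absolute value. For the second
term, the Cauchy--Schwarz inequality and the bound $z^{2-p}\le1+z$ $(z\ge0)$ give
\begin{equation}\label{source}
|\lambda J(\eta_0,f)|
\le\Big\{\sum_\nu(\lambda\rho_\nu)^pV(\eta_0,\phi_\nu)^2\Big\}^{1/2}
\Big\{\sum_\nu(\lambda\rho_\nu)^{2-p}f_\nu^2\Big\}^{1/2}
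\le M\lambda^{p/2}\|f\|.
\end{equation}
Thus $|L(f)|\le A\|f\|$ for all $f\in\H$, where $A=Z+M\lambda^{p/2}$. By Markov's
inequality, $A^2=O_p(n^{-1}\lambda^{-1/r}+\lambda^p)$.

\textit{Step} 2. We interpolate $\eta_0$, working on $\Omega_n$ from now on. Define
$\eta_E\in\H_E$ by keeping the $\N_J$ component of $\eta_0$ and projecting its $\H_J$
component orthogonally on the span of the $R_J(x_j^*,\cdot)$. Then $h=\eta_E-\eta_0$
lies in $\H_J$ and is $J$-orthogonal to $\H_E$. Hence
$h(x_j^*)=J\{h,R_J(x_j^*,\cdot)\}=0$ for all $j$, and $J(h)=-J(\eta_0,h)$. By Lemma
\ref{lem-norm}(a) and (\ref{source}),
\[
\|h\|^2\le2\lambda J(h)=-2\lambda J(\eta_0,h)\le2A\|h\|,
\]
so $\|h\|\le2A$.

\textit{Step} 3. We compare $\hat\eta_E$ with $\eta_E$. By Lemma \ref{lem-norm}(b), the
criterion is a strictly convex quadratic on the finite-dimensional space $\H_E$, so
$\hat\eta_E$ exists and is unique. With $e=\hat\eta_E-\eta_0$, minimality gives
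$\|e\|_n^2-2L(e)\le\|h\|_n^2-2L(h)$. By Lemma \ref{lem-norm}(b) and the first two steps,
\[
\tfrac14\|e\|^2-2A\|e\|\le3\|h\|^2+2A\|h\|\le16A^2.
\]
Therefore $(\|e\|-4A)^2\le80A^2$, and $\|e\|\le13A$. Since $\pr(\Omega_n)\to1$, we
conclude that $\|e\|^2=O_p(n^{-1}\lambda^{-1/r}+\lambda^p)$. When
$\lambda\asymp n^{-r/(pr+1)}$, both terms have order $n^{-pr/(pr+1)}$. \hfill$\square$

\subsection*{S5. Proofs of Propositions \ref{prop-finite} and \ref{prop-sobolev}}

\begin{proof}[Proof of Proposition \ref{prop-finite}]
Assume Condition 4, and choose a grid $\T=\{t_j\}_{j=1}^K$ in $[0,1)^d$ with
$C_2D^*(\T)\le1/4$. Let $v_\nu=K^{-1/2}\{\phi_\nu(t_1),\ldots,\phi_\nu(t_K)\}^T$. By
Theorem \ref{kh}, $|v_\nu^Tv_\mu-\delta_{\nu\mu}|\le1/4$. The vectors $v_\nu$ thus have
squared lengths at most $5/4$, and pairwise squared distances at least
$3/4+3/4-1/2=1$. There can be only finitely many such vectors in $\mathbb{R}^K$.
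\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-sobolev}]
Write $\partial_u$ for the derivative taken once in each coordinate of
$u\subseteq\{1,\ldots,d\}$, and let $C$ denote constants that depend only on $d$ and
$m$. For smooth $g$, the term of $\V(g)$ indexed by $u$ is the integral of
$|\partial_ug|$ over the corresponding face. Applying $|w(1)|\le\int_0^1(|w|+|w'|)$ in
each fixed coordinate gives $\V(g)\le2^d\sum_u\int_{[0,1]^d}|\partial_ug|$. The Sobolev
interpolation inequality \citep[Theorem 5.2]{adams} states, in our notation, that
\[
V(\partial^\alpha f)^{1/2}\le C\lambda^{-|\alpha|/(2m)}\|f\|
\qquad(|\alpha|\le m,\ 0<\lambda\le1).
\]
For smooth $f$, the product rule, the Cauchy--Schwarz inequality and $|u|\le d\le m$
now yield
\[
\V(f^2)\le2^d\sum_u\sum_{v\subseteq u}
V(\partial_vf)^{1/2}V(\partial_{u\setminus v}f)^{1/2}
\le C\lambda^{-d/(2m)}\|f\|^2.
\]
Smooth functions are dense in $\H$, and convergence in $\H$ implies pointwise
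convergence, so the bound extends to every $f\in\H$.
\end{proof}

\end{document}
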